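# NEO-MCMC against Glauber Dynamics and Tempering on Weakly Coupled, Widely Separated Wells

Claude

*Autonomous unpublished manuscript*

## Abstract

NEO-MCMC was designed to move between distant modes by perturbing the starting point of a damped Hamiltonian orbit. We prove that it does so efficiently on a class of targets with exponentially many modes. In an orthonormal basis unknown to the sampler, the potential is a sum of one-dimensional multi-well terms and a slowly varying interaction. Each term is a rescaled copy of one of finitely many profiles, with nondegenerate wells of equal depth and quadratic tails. The scales are arbitrary between a polynomial threshold and a bound $R$, so barriers can be as high as $R^2$.

Let $\tau$ be the relaxation time of Glauber dynamics on the wells, which sees no barriers. From a warm start, NEO-MCMC reaches accuracy $\varepsilon$ with $\tau\cdot\mathrm{poly}(d,\log R,1/\varepsilon)$ gradient evaluations. A variant with an added local step has an inverse spectral gap of at most $\tau\cdot\mathrm{poly}(d,\log R)$ and needs no warm start. On one target in the class these bounds are polynomial in $d$, while parallel tempering and tempered transitions with Langevin kernels need exponential time, even from equilibrium.

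## 1 Introduction

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ whose mass is spread over many wells separated by high barriers. Local samplers cross a barrier in a time exponential in its height, and the usual remedy is tempering.

Simulated tempering is polynomial for mixtures of translated Gaussians, with a bound that grows with the number of components (Ge et al., 2018). For a fixed potential, tempering chains and annealed importance sampling have costs polynomial in the inverse temperature (Son, 2026; Agarwal et al., 2026). These results give no polynomial bound in $d$ when there are exponentially many wells. There is a real obstruction: heating changes the weights of the wells, and this can make tempering exponentially slow (Woodard et al., 2009). The correction of Tawn et al. (2020) requires the locations of the modes.

Building on Rotskoff and Vanden-Eijnden (2019), Thin et al. (2021) proposed a different method, NEO-MCMC. Its state is the starting point of an orbit of a damped Hamiltonian integrator, and it compares orbits through their importance weights. In their experiments, small autoregressive changes of the starting point were enough to explore a grid of 25 Gaussians in dimension 40. For these proposals they proved invariance. Their quantitative bound is for independent proposals and involves the supremum of the weights, whose dependence on the dimension is left open. The later theory of Cao and Vanden-Eijnden (2022) concerns importance sampling with flows fitted to the target.

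We show that the untrained transform removes barriers in high dimension. Damping contracts phase-space volume at the same rate in every well. Running the orbit backward therefore enlarges all modes while preserving their weights. With weak friction, the gaps left between the enlarged modes are so thin that a tiny step can cross one. Such a step changes the final well in one direction and leaves the other directions almost unchanged.

The results concern the weakly coupled, widely separated wells defined by **H1**–**H3** below.

**(i)** NEO-MCMC with two orbits, flat weights and autoregressive proposals mixes from a warm start within a polynomial factor of the relaxation time of Glauber dynamics on the wells. The barrier heights enter only through a logarithm (Theorem 1).

**(ii)** A Metropolis version of the move, combined with a local step, has a spectral gap of the corresponding order. It can be started from one Gaussian draw (Theorem 2).

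**(iii)** On an explicit target in the class, parallel tempering and tempered transitions with Langevin kernels are exponentially slower, whatever their temperatures (Theorem 3).

Several ingredients have precedents. Running a chain through a map is the idea of trivializing maps and transport MCMC (Lüscher, 2010; Parno and Marzouk, 2018). Perturbing and reintegrating a trajectory is the shooting move of Dellago et al. (1998). Mode-jumping proposals have been built from optimizers (Tjelmeland and Hegstad, 2001) and from heating followed by cooling (Neal, 1996, 2011; Park, 2021). To our knowledge, Theorem 1 is the first mixing bound for NEO-MCMC that is polynomial in the dimension for targets with exponentially many modes.

## 2 NEO-MCMC with autoregressive proposals

Write $x=(q,p)\in\mathbb R^{2d}$ and $H(x)=U(q)+|p|^2/2$. From now on $\pi=e^{-H}/Z$ is the target on phase space. Given a friction $\gamma$ and a step size $h$, set $\theta=e^{-\gamma h}$ and
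$$
\mathrm T(q,p)=(q+hp',p'),\qquad p'=\theta p-h\nabla U(q).
$$
This is the conformal Hamiltonian transform of Thin et al. with unit mass. It has an explicit inverse and Jacobian $\theta^d$.

Let $\rho$ be a centred isotropic Gaussian density, and let $\rho_i(y)=\theta^{-di}\rho(\mathrm T^{-i}y)$ be its image under $\mathrm T^i$. With flat weights on $\{0,\dots,K\}$, the orbit through $x$ has weight
$$
\widehat Z_x=\sum_{k=0}^K z_k(x),\qquad z_k(x)=\frac{e^{-H(\mathrm T^kx)}}{\sum_{i=0}^K\rho_i(\mathrm T^kx)} .
$$
Let $\varphi_\sigma$ be the density of $\mathrm N(0,\sigma^2\mathrm{Id})$. The proposal is $\mathsf a(x,x')=\varphi_\sigma(x'-\alpha x)$, with $\alpha>0$ chosen to make it $\rho$-reversible. With two orbits, one iteration of NEO-MCMC is as follows.

1. Draw $Y'\sim\mathsf a(Y_{n-1},\cdot)$. Set $Y_n=Y'$ with probability $\widehat Z_{Y'}/(\widehat Z_{Y'}+\widehat Z_{Y_{n-1}})$, and $Y_n=Y_{n-1}$ otherwise.
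2. Draw $k$ with probability $z_k(Y_n)/\widehat Z_{Y_n}$ and output $X_n=\mathrm T^kY_n$.

An iteration uses $O(K)$ evaluations of $U$ and $\nabla U$. The kernel $P$ of $(Y_n)$ is reversible with respect to $\tilde\pi(x)=\rho(x)\widehat Z_x/Z$. If $Y_n\sim\tilde\pi$, then $X_n\sim\pi$ (Thin et al., 2021, Section 3). The algorithm commutes with orthogonal changes of coordinates.

## 3 Mixing on weakly coupled wells

**H1.** $\mathcal U$ is a finite family of $\mathrm C^3$ functions $u:\mathbb R\to[0,\infty)$. Each has only nondegenerate critical points and vanishes at all its local minima. Moreover, $u''$ is bounded, and $u'(q)-\omega_u^2q$ is bounded for some $\omega_u>0$.

Positive constants denoted by $c$, $C$ or $\Lambda_0$ depend only on $\mathcal U$. The size of the problem is measured by an integer $\Lambda\ge\max(d,\Lambda_0)$. Let $R$ be such that $\log R$ is an integer and $\log R\le\Lambda$.

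**H2.** In some orthonormal basis,
$$
U(q)=\sum_{j=1}^d v_j(q_j)+W(q),\qquad v_j(q_j)=R_j^2\,u_j(q_j/R_j),
$$
where $u_j\in\mathcal U$ and $\Lambda^{70}\le R_j\le R$. The interaction $W$ is $\mathrm C^2$, with $|\partial_jW|\le(\log\Lambda)/R_j$ and $\|\nabla^2W\|\le1$.

In direction $j$, the wells have width of order 1, spacing of order $R_j$ and barriers of order $R_j^2$. The interaction may couple all directions. It changes by $O(\log\Lambda)$ between neighbouring wells, so the weights of the wells can be exponentially unequal.

The local maxima of $v_j$ cut the line into intervals, each containing one minimum. For a vector $m=(m_1,\dots,m_d)$ of minima, let $\mathcal C_m$ be the set of $(q,p)$ with each $q_j$ in the interval of $m_j$. Set $\nu(m)=\pi(\mathcal C_m)$.

**H3.** The number $\tau\ge1$ satisfies, for every function $F$,
$$
\operatorname{Var}_\nu F\le\tau\sum_{j=1}^d\mathbb E_\nu\operatorname{Var}_\nu(F\mid m_{-j}).
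$$

Thus $\tau$ bounds the relaxation time of continuous-time Glauber dynamics for $\nu$. Product targets have $\tau=1$. Double wells with $W=-\sum J_{ij}\tanh(q_i/R_i)\tanh(q_j/R_j)$ give continuous Ising models.

We use the parameters
$$
\gamma=\Lambda^{-1},\quad h=\Lambda^{-70},\quad K=\frac{2\log R}{\gamma h},\quad \rho=\mathrm N(0,\Lambda^2R^2\mathrm{Id}_{2d}),\quad\sigma=\Lambda^{-17}R. \tag{1}
$$
Then $\alpha^2=1-\Lambda^{-36}$ and $K\le2\Lambda^{72}$. The sampler is given neither the basis, nor the wells, nor the individual scales.

**Theorem 1.** *Assume **H1**–**H3** and use the parameters (1). If $Y_0$ has density at most $M\tilde\pi$, then for all $n\ge1$,*
$$
\|\operatorname{Law}(X_n)-\pi\|_{\mathrm{TV}}\le M\big(e^{-n/(\tau\Lambda^C)}+\Lambda^{-1}\big)^{1/2}.
$$
*In particular, if $\Lambda\ge2M^2/\varepsilon^2$, accuracy $\varepsilon$ is reached with $\tau\Lambda^{C}$ evaluations of $U$ and $\nabla U$, for a larger $C$.*

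The proof occupies Appendices A.2–A.5. The law $\tilde\pi$ is comparable to the pullback of $\pi$ by $\mathrm T^K$. In each direction, the pulled-back density varies only by a polynomial factor over a large disc, once we remove the starting points whose orbits linger near an equilibrium. The removed set has far less area than one proposal step covers. At typical points, the final state depends on the starting point with a polynomial Lipschitz constant. One direction can therefore cross its disc while the others barely affect the acceptance probability.

**Remark 1.** The reference law in (1) is wide in momentum as well as in position. The NEO framework allows this, although the experiments of Thin et al. draw momenta from their target marginal.

A local step removes both the warm start and the residual term from the convergence rate. Define two $\pi$-reversible kernels.

- $P_{\rm orb}$ proposes $y'=\mathrm T^K(\mathrm T^{-K}y+\sigma\xi)$, with $\xi$ standard Gaussian, and accepts with probability $1\wedge\pi(y')/\pi(y)$. The proposal is symmetric because the Jacobian is constant.
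- $P_{\rm loc}$ draws $z\sim\mathrm N(y,\Lambda^{-2}\mathrm{Id})$, and then $y'$ with density proportional to $\pi(y')e^{-\Lambda^2|y'-z|^2/2}$.

The second kernel is the proximal sampler of Lee et al. (2021). Its conditional density is strongly log-concave with condition number $1+O(\Lambda^{-2})$. Rejection sampling from a Gaussian at its mode takes $O(1)$ trials on average.

**Theorem 2.** *Assume **H1**–**H3** and use the parameters (1). The kernel $\frac12(P_{\rm orb}+P_{\rm loc})$ has absolute spectral gap at least $1/(\tau\Lambda^C)$. Started from $\mathrm T^KX$ with $X\sim\mathrm N(0,R^2\mathrm{Id}_{2d})$, its total variation distance to $\pi$ after $n$ steps is at most*
$$
\Lambda^{-1}+\exp\big(\Lambda^2-n/(\tau\Lambda^C)\big).
$$

Appendix A.6 contains the proof. Here $\Lambda^{-1}$ only accounts for an unlucky initial draw.

## 4 Comparison with tempering

Let $u$ be an even function as in **H1**, with $\omega_u=1$ and critical points $-1,0,1$. Take $u_j=u$ for all $j$, and
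$$
R_1=R=e^{2d},\qquad R_2=\dots=R_d=r=e^d,\qquad W(q)=-\sum_{j\ge2}q_j/r. \tag{2}
$$
For large $d$, **H1**–**H3** hold with $\tau=1$ and any $\Lambda\in[2d,e^{d/70}]$. Theorems 1 and 2 then give costs polynomial in $d$, for fixed accuracy and warmness.

For $\beta\in(0,1]$, let $\pi_\beta\propto e^{-\beta U}$ on $\mathbb R^d$. Consider the diffusion
$$
\mathrm dq_s=-\nabla U(q_s)\,\mathrm ds+\sqrt{2/\beta(s)}\,\mathrm dB_s,\qquad 0\le s\le S\le e^d, \tag{3}
$$
where $\beta(\cdot)$ is a deterministic step function with values in $(0,1]$. Tempered transitions (Neal, 1996) with Langevin kernels propose the endpoint of such a diffusion.

**Theorem 3.** *For the target (2) and all large $d$, the following hold.*

*(a) Consider any $\pi_1$-invariant chain that proposes the endpoint of (3) and then accepts it or stays put. In stationarity, an iteration changes the sign of $q_1$ with probability at most $e^{-cd}$.*

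*(b) Consider stationary parallel tempering with at most $e^{cd}$ levels in $(0,1]$, including $\beta=1$. Levels with $\beta>1/10$ are updated by (3) at constant $\beta$. The others may use any invariant kernels. With probability at least $1-e^{-cd}$, during the first $e^{cd}$ steps the level $\beta=1$ visits only orthants that some replica occupied at time 0.*

The proof is in Appendix A.7. Part (b) is an instance of the obstruction found by Woodard et al. (2009). Part (a) holds because noise strong enough to cross the high barrier erases the signs protected by the lower ones. Replaying a deterministic orbit preserves those signs.

## 5 Conclusion

On weakly coupled, widely separated wells, damped orbits reduce sampling to the barrier-free problem on the set of wells, at polynomial cost. The barriers may have very different heights, and the gain over the tempering methods of Section 4 can be exponential.

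The result has limits. Our exponents are large, and (1) is not practical tuning advice. Theorem 1 needs a warm start, and Theorem 2 concerns a modified kernel. A sampler that knew the basis could update one coordinate at a time; the content of the theorems is that a general-purpose sampler succeeds without it. Strong coupling between directions and wells of very unequal depth are not covered.

## A Proofs

### A.1 Notation

Constants may change from line to line, and $\Lambda_0$ is taken large enough to absorb them. We work in the basis of **H2**, with $x_j=(q_j,p_j)\in\mathbb R^2$ and $H_j=v_j(q_j)+p_j^2/2$.

By **H1** and scaling, each $v_j$ has at most $C$ critical points. They lie in $[-CR_j,CR_j]$ and are at least $cR_j$ apart. Writing $\mathrm{Crit}_j$ for this set,
$$
|v_j''|\le C,\qquad (v_j')^2\le Cv_j,\qquad |v_j'(q)|\ge c\operatorname{dist}(q,\mathrm{Crit}_j). \tag{4}
$$
On the interval of a minimum $m$, we also have $c(q-m)^2\le v_j(q)\le C(q-m)^2$.

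Let $\phi_t$ be the flow of the planar field $b(q,p)=(p,-v_j'(q)-\gamma p)$, with the index $j$ understood. Then $\|Db\|\le C$, $|b|^2\le CH_j$, and $\phi_t$ has Jacobian $e^{-\gamma t}$. Set
$$
t_*=Kh\le2\Lambda^2,\qquad\lambda(t)=Re^{-\gamma t/2},\qquad\psi_j=H_j\circ\phi_{t_*}.
$$
The scale $\lambda$ decreases from $R$ to 1 on $[0,t_*]$. Let $m_j(x_j)$ be the minimum whose interval contains the position of $\phi_{t_*}x_j$. We call $m(x)=(m_j(x_j))_j$ the label of $x$.

### A.2 One damped oscillator

The first lemma is a constant-factor form of adiabatic invariance across separatrices; compare Cary et al. (1986).

**Lemma 4.** *Let $x\in\mathbb R^2$ and $E_t=H_j(\phi_tx)$. Then $E_t\ge ce^{-\gamma t}E_0$ for all $t\ge0$. If*
$$
|b(\phi_sx)|^2\ge e^{-1/\gamma}e^{-\gamma s}E_0\quad\text{for all }s\in[0,t], \tag{5}
$$
*then also $E_t\le Ce^{-\gamma t}E_0$.*

*Proof.* The statement is invariant under scaling, so take $v_j=u$. We may assume $E_0>0$. For any $m$, the function $\tilde E=E+\frac\gamma2(q-m)p$ satisfies
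$$
\dot{\tilde E}=-\gamma\tilde E+\tfrac\gamma2\big(2u-(q-m)u'\big). \tag{6}
$$
Fix a large constant $E_+$ and a small constant $E_-$. The energy is nonincreasing, so the orbit has at most three phases. In each phase we count time from its beginning.

*High energy, $E\ge E_+$.* Take $m=0$. Then $\tilde E$ is within a factor 2 of $E$, and $|2u-qu'|\le C\sqrt E$. By (6), $Y=\tilde E^{1/2}$ satisfies $\dot Y=-\gamma Y/2+O(\gamma)$. Hence $|Y_t-e^{-\gamma t/2}Y_0|\le C\le Y_t/2$. So $e^{\gamma t}E_t$ changes by a bounded factor.

*Low energy, $E\le E_-$.* The orbit stays near one minimum $m$. Again $\tilde E$ is within a factor 2 of $E$, and now $|2u-(q-m)u'|\le CE^{3/2}$. The function $Y=\tilde E^{-1/2}$ satisfies $\dot Y=\gamma Y/2+O(\gamma)$. Hence $|e^{-\gamma t/2}Y_t-Y_0|\le C\le Y_0/2$, with the same conclusion.

*Intermediate energy.* Here $E$ itself changes by a bounded factor, which completes the lower bound. For the upper bound we show that, under (5), the time $D$ spent in this phase is at most $C/\gamma$. Let $\epsilon$ be the minimum of $|b|$ during the phase. Condition (5) and the high-energy estimate give
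$$
\log(1/\epsilon)\le C+1/\gamma+\gamma D.
$$

Cut the phase at the zeros of $p$ into swings, on each of which $q$ is monotone. A complete swing passes through a minimum of $u$. It crosses a fixed neighbourhood of that minimum at speed at least $c$, and so loses energy $\gamma\int|p|\,|\mathrm dq|\ge c\gamma$. There are therefore at most $C/\gamma$ swings.

A swing on which $|b|\ge\epsilon'$ lasts at most $C+C\log_+(1/\epsilon')$. To see this, divide the bounded range of $q$ into finitely many intervals of three kinds, each visited at most once per swing.

- Near a minimum, $|p|\ge c$.
- Away from critical points, $p$ is bounded, and $\dot p$ has constant sign with $|\dot p|\ge c$.
- Near a maximum, $Y=-u'p$ is bounded and satisfies $\dot Y=-u''p^2+(u')^2+\gamma u'p\ge c(|Y|+\epsilon'^2)$.

During this phase, $|b|^2$ is at least $c$ times the distance from $E$ to the critical values of $u$. Since complete swings lose energy $c\gamma$, for each integer $k\ge0$ at most $C$ swings have their smallest such distance in $[k\gamma,(k+1)\gamma)$. Summing,
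$$
D\le\frac C\gamma+C\log_+\frac1\epsilon+C\sum_{1\le k\le C/\gamma}\log_+\frac1{k\gamma}\le\frac C\gamma+C\gamma D .
$$
As $\gamma$ is small, $D\le C/\gamma$. ∎

Call $x\in\mathbb R^2$ *$\delta$-regular* if $|b(\phi_tx)|\ge\delta\lambda(t)$ for all $t\in[0,t_*]$. Let $\mathsf D$ be the centred disc of radius $R\sqrt{C_0\log\Lambda}$, where $C_0\ge2$ is fixed in the next proof. Define
$$
\mathsf A_j=\{x\in2\mathsf D:\ x\text{ is }\Lambda^{-20}\text{-regular}\},\qquad
\mathsf B_j=\{x\in\mathsf D:\ x\text{ is }\Lambda^{-4}\text{-regular}\}.
$$
Set $\mathsf A=\prod_j\mathsf A_j$ and $\mathsf B=\prod_j\mathsf B_j\subset\mathsf A$.

**Lemma 5.**

*(a) The points of $\mathbb R^2$ that are not $\delta$-regular have total area at most $C\Lambda^2\delta^2R^2$.*

*(b) $R^{-2}\int_{\mathbb R^2\setminus\mathsf B_j}e^{-\psi_j}\le\Lambda^{-5}$.*

*(c) For $x\in\mathsf A_j$ and $t\le t_*$, $H_j(\phi_tx)\le C\lambda(t)^2\log\Lambda$. In particular, $0\le\psi_j\le C\log\Lambda$ on $\mathsf A_j$.*

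*Proof.* (a) By (4), the set $\{|b|\le\eta\}$ has area at most $C\eta^2$. Along an orbit $\dot b=(Db)b$, so $|b|$ changes by a bounded factor in unit time. A point that is not $\delta$-regular thus satisfies $|b(\phi_kx)|\le C\delta\lambda(k)$ for some integer $k\in[0,t_*]$. For each $k$, such points have area at most $C\delta^2\lambda(k)^2e^{\gamma k}=C\delta^2R^2$.

(b) Since $\psi_j\ge0$, the irregular points contribute at most $C\Lambda^{-6}$. Lemma 4 gives $\psi_j(x)\ge c|x|^2/R^2-C$ everywhere. For $C_0$ large, the complement of $\mathsf D$ therefore contributes at most $\Lambda^{-6}$.

(c) On $2\mathsf D$ we have $H_j\le CR^2\log\Lambda$. Regularity implies (5), because $Ce^{-\Lambda}\log\Lambda\le\Lambda^{-40}$. Apply Lemma 4. ∎

Gronwall's inequality would bound the sensitivity of an orbit only by $e^{Ct_*}$. In the plane one can do much better, using the triangular form of the variational equation (Diliberto, 1950).

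**Lemma 6.** *There is a constant $c_0>0$ with the following property. Let $x\in\mathsf A_j$ be $\delta$-regular, with $\delta\le1$. Let $y(\cdot)$ start from $x$ and follow the flow, apart from finitely many jumps $e_k$ at times $t_k\in[0,t_*]$. Set*
$$
\eta=\Lambda^3\delta^{-2}\sum_k|e_k|/\lambda(t_k).
$$
*If $\eta\le c_0\delta$, then $|y(t)-\phi_tx|\le\eta\lambda(t)$ for all $t\in[0,t_*]$.*

*Proof.* First consider an exact orbit on $[s,t_*]$ along which
$$
\delta\lambda/2\le|b|\le C\lambda\sqrt{\log\Lambda}. \tag{7}
$$
Let $\dot\xi=(Db)\xi$, normalized by $|\xi(s)|=\lambda(s)$. Write $\xi=ab+\zeta$ with $\zeta\perp b$. Both $b$ and $\xi$ solve the same linear equation, whose matrix has trace $-\gamma$. Hence $|b||\zeta|/\lambda^2=|\det(b,\xi)|/\lambda^2$ is constant, and it is at most $C\sqrt{\log\Lambda}$.

Differentiating $a=b\cdot\xi/|b|^2$ gives
$$
\dot a=\frac{(Db)b\cdot\zeta+b\cdot(Db)\zeta}{|b|^2},\qquad\text{so}\qquad|\dot a|\le C\delta^{-2}\sqrt{\log\Lambda}.
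$$
Since $|a(s)|\le2/\delta$, we obtain
$$
|\xi(t)|/\lambda(t)\le C(1+t_*)\delta^{-2}\log\Lambda\le\Lambda^3\delta^{-2}. \tag{8}
$$

By Lemma 5(c) and $\|Db\|\le C$, condition (7) holds within distance $2c_0\delta\lambda(t)$ of $\phi_tx$ if $c_0$ is small. Now switch on the jumps in chronological order, increasing each continuously from zero. While $e_k$ is switched on, the path after $t_k$ is an exact orbit. As long as it stays within that distance, (8) shows that it moves by at most $\Lambda^3\delta^{-2}\lambda(t)|e_k|/\lambda(t_k)$. These displacements add up to at most $c_0\delta\lambda(t)$. By continuity, the distance $2c_0\delta\lambda(t)$ is never reached. ∎

### A.3 The pulled-back target

The image of $\pi$ under $\mathrm T^{-K}$ has density $\mu(x)=R^{-2d}\pi(\mathrm T^Kx)$. We compare it with
$$
\bar\mu(x)=Z^{-1}R^{-2d}\exp\Big(-\sum_j\psi_j(x_j)-W(m(x))\Big).
$$

**Lemma 7.** *For $x\in\mathsf A$, we have $|\mathrm T^kx|\le\Lambda R$ for $0\le k\le K$, and*
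$$
\mathrm T^Kx\in\mathcal C_{m(x)},\qquad\mu(x)=(1+O(\Lambda^{-4}))\,\bar\mu(x). \tag{9}
$$
*Moreover, for every vector of minima $m$,*
$$
\mu\big(\{x\in\mathsf B:m(x)=m\}\big)=(1+O(\Lambda^{-4}))\,\nu(m). \tag{10}
$$

*Proof.* Write $x^k=\mathrm T^kx$. Since $b$ is Lipschitz,
$$
x^{k+1}_j=\phi_h(x^k_j)+e_k,\qquad|e_k|\le Ch^2|b(x_j^k)|+2h(\log\Lambda)/R_j .
$$
As long as $|b(x_j^k)|\le\Lambda\lambda(kh)$, the sum of the $|e_k|/\lambda((k+1)h)$ is at most $C\Lambda^3h$. Lemma 6 then applies with $\delta=\Lambda^{-20}$ and $\eta\le C\Lambda^{-24}$. Its conclusion and Lemma 5(c) give the bound on $|b|$ at the next step. By induction,
$$
|x_j^k-\phi_{kh}x_j|\le C\Lambda^{-24}\lambda(kh),\qquad0\le k\le K.
$$

Lemma 5(c) now gives $|x^k|^2\le CdR^2\log\Lambda\le\Lambda^2R^2$. It also places $x^K_j$ within $C\sqrt{\log\Lambda}$ of $(m_j(x_j),0)$, so $x^K\in\mathcal C_{m(x)}$. Both $\sum_j|H_j(x_j^K)-\psi_j(x_j)|$ and $|W(q^K)-W(m(x))|$ are $O(\Lambda^{-4})$. This proves (9).

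Let $Z_j(m_j)\in[c,C]$ be the integral of $e^{-H_j}$ over the points whose position lies in the interval of $m_j$. We have $|W(q)-W(m)|\le\sum_j|q_j-m_j|(\log\Lambda)/R_j$, and $v_j\ge c(q_j-m_j)^2$ on that interval. Consequently
$$
\nu(m)=(1+O(\Lambda^{-4}))\,Z^{-1}e^{-W(m)}\prod_jZ_j(m_j). \tag{11}
$$
By the change of variables $\phi_{t_*}$ and Lemma 5(b), the integral of $R^{-2}e^{-\psi_j}$ over the points of $\mathsf B_j$ with label $m_j$ is $Z_j(m_j)(1+O(\Lambda^{-5}))$. Multiplying over $j$ and using (9) and (11) gives (10). ∎

### A.4 A restricted Poincaré inequality

Define
$$
\mathcal E(f)=\iint_{\mathsf A\times\mathsf A}\min\{\mu(x),\mu(x')\}\,\varphi_\sigma(x'-x)\,(f(x')-f(x))^2\,\mathrm dx\,\mathrm dx'.
$$

**Proposition 8.** *For every $f\in L^2(\mu)$,*
$$
\inf_{a\in\mathbb R}\int_{\mathsf B}(f-a)^2\,\mathrm d\mu\le\tau\Lambda^C\,\mathcal E(f).
$$

*Proof.* By (9), we may replace $\mu$ by $\bar\mu$ throughout.

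*Step 1: moves that are not too costly.* Set
$$
\mathsf N(x)=\{x'\in\mathsf A:\max_j|x'_j-x_j|\le3\Lambda\sigma\},\qquad
\Gamma(x)=\int_{\mathsf N(x)}\varphi_\sigma(x'-x)(f(x')-f(x))^2\,\mathrm dx' .
$$
Let $\mathsf B^+$ be the set of $x\in\mathsf A$ such that $x_j\in\mathsf B_j$ for all but at most one $j$.

Suppose $x_j\in\mathsf B_j$ and $|x_j'-x_j|\le3\Lambda\sigma$. Lemma 6, with $\delta=\Lambda^{-4}$ and one jump at time 0, gives $|\phi_{t_*}x_j'-\phi_{t_*}x_j|\le3\Lambda^{-5}$. The label is unchanged, and $\psi_j$ changes by at most $1/\Lambda$.

On the other hand, Lemma 5(c) and **H2** show that
$$
\text{moving one }x_i\text{ within }\mathsf A_i\text{ changes }\bar\mu\text{ by a factor of at most }\Lambda^C. \tag{12}
$$
Hence $\bar\mu(x')\ge\Lambda^{-C}\bar\mu(x)$ for $x\in\mathsf B^+$ and $x'\in\mathsf N(x)$. It follows that
$$
\int_{\mathsf B^+}\Gamma\,\mathrm d\bar\mu\le\Lambda^C\mathcal E(f). \tag{13}
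$$

*Step 2: smoothing across the irregular set.* Let $\chi(t)=\min\{1,(2-t)_+\}$. For $x\in\mathsf D^d$, define
$$
k(x,x')=\mathbf 1_{\mathsf A}(x')\,\varphi_\sigma(x'-x)\prod_j\chi\Big(\frac{|x_j'-x_j|}{\Lambda\sigma}\Big),\qquad
F(x)=\frac{\int k(x,x')f(x')\,\mathrm dx'}{\int k(x,x')\,\mathrm dx'} .
$$
By Lemma 5(a), the set $2\mathsf D\setminus\mathsf A_j$ has area at most $C\Lambda^{-38}R^2=C\Lambda^{-4}\sigma^2$. The denominator is therefore at least $1-d(e^{-\Lambda^2/2}+C\Lambda^{-4})\ge1/2$. Jensen's inequality gives
$$
(F-f)^2\le2\Gamma\quad\text{on }\mathsf B. \tag{14}
$$

Let $\nabla_i$ denote the gradient in $x_i$. We have $|\nabla_ik|\le3\Lambda\sigma^{-1}\varphi_\sigma(x'-x)$, and $\nabla_ik$ vanishes unless $x'\in\mathsf A$ and $\max_j|x_j'-x_j|\le2\Lambda\sigma$.

Let $\bar x$ differ from $x$ only in coordinate $i$, with $|\bar x_i-x_i|\le\sigma/\Lambda$. Every such $x'$ lies in $\mathsf N(\bar x)$ and satisfies $\varphi_\sigma(x'-x)\le e^3\varphi_\sigma(x'-\bar x)$. Subtract the constant $f(\bar x)$ from $f$, differentiate the quotient and apply the Cauchy–Schwarz inequality. This yields
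$$
|\nabla_iF(x)|^2\le C\Lambda^2\sigma^{-2}\,\Gamma(\bar x).
$$
At least half of the disc of radius $\sigma/\Lambda$ around $x_i$ lies in $\mathsf A_i$. Average over $\bar x_i$ in that part and integrate in $x_i$. Combining the result with the Poincaré inequality for Lebesgue measure on $\mathsf D$ gives, for fixed $x_{-i}$,
$$
\inf_a\int_{\mathsf D}(F-a)^2\,\mathrm dx_i\le CR^2\log\Lambda\int_{\mathsf D}|\nabla_iF|^2\,\mathrm dx_i\le\Lambda^C\int_{\mathsf A_i}\Gamma\,\mathrm dx_i. \tag{15}
$$

*Step 3: tensorization.* Take expectations under $\bar\mu$ restricted to $\mathsf B$ and normalized. By (9) and (10), the law of the label $m$ is within a factor 2 of $\nu$. It therefore satisfies **H3** with constant $4\tau$. Given $m$, the coordinates are independent, and the law of $x_i$ depends only on $m_i$.

Put $F_i=\mathbb E[F\mid x_{-i}]$ and $\bar F=\mathbb E[F\mid m]$. The Efron–Stein inequality gives
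$$
\mathbb E\operatorname{Var}(F\mid m)\le\sum_i\mathbb E(F-F_i)^2.
$$
The function $\mathbb E[F_i\mid m]$ depends only on $m_{-i}$. By Jensen's inequality, $\mathbb E\operatorname{Var}(\bar F\mid m_{-i})\le\mathbb E(F-F_i)^2$. The law of total variance then gives
$$
\operatorname{Var}F\le(1+4\tau)\sum_i\mathbb E\operatorname{Var}(F\mid x_{-i}).
$$
By (12) and (15), each summand is at most $\Lambda^C\int_{\mathsf B^+}\Gamma\,\mathrm d\bar\mu$. Together with (13) and (14), this proves the proposition. ∎

### A.5 Proof of Theorem 1

Let $p_k(y)=\rho_k(y)/\sum_{i=0}^K\rho_i(y)$. The definition of $\tilde\pi$ can be rewritten as
$$
\tilde\pi(x)=\sum_{k=0}^K\theta^{dk}\,\pi(\mathrm T^kx)\,p_k(\mathrm T^kx). \tag{16}
$$
Thus $\tilde\pi$ is the law of $\mathrm T^{-k}y$ when $y\sim\pi$ and $k$ has probabilities $p_k(y)$.

*Lower bound on the Dirichlet form.* On the ball of radius $\Lambda R$, which contains $\mathsf A$, we have $\rho\ge\rho(0)/2$. The term $k=K$ of (16) gives $\tilde\pi\ge\mu/(2K+2)$ on $\mathsf A$. Since $1-\alpha\le\sigma^2/(\Lambda R)^2$, we also have $\mathsf a(x,x')\ge e^{-3}\varphi_\sigma(x'-x)$ for $x,x'$ in that ball. Therefore
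$$
\mathcal E_P(f):=\langle f,f-Pf\rangle_{\tilde\pi}
=\frac1{2Z}\iint\rho(x)\mathsf a(x,x')\frac{\widehat Z_x\widehat Z_{x'}}{\widehat Z_x+\widehat Z_{x'}}(f(x')-f(x))^2
\ge\Lambda^{-C}\mathcal E(f). \tag{17}
$$
Here we used the reversibility of $\mathsf a$ and the inequality $st/(s+t)\ge\frac12\min(s,t)$.

*Upper bound on $\tilde\pi$.* Let $y\in\mathrm T^K\mathsf B$. By Lemma 7, the points $\mathrm T^{-i}y$ with $0\le i\le K$ lie in the same ball. Hence
$$
p_k(y)\le\frac{2\theta^{-dk}}{\sum_{i=0}^K\theta^{-di}}\le4\gamma hd\,\theta^{d(K-k)}. \tag{18}
$$

We next show that $H(\mathrm T^iy)\le H(y)+1$ for $0\le i\le K$. Taylor's formula and $\|\nabla^2U\|\le C$ give, for every $x$,
$$
H(\mathrm Tx)\le H(x)+Ch^2(|p|^2+|\nabla U(q)|^2).
$$
By **H2**, $|W(q)-W(0)|\le Cd\log\Lambda+\frac12\sum_jv_j(q_j)$. With (4), this implies
$$
|p|^2+|\nabla U|^2\le C\big(H-W(0)+Cd\log\Lambda\big).
$$
Also $H(y)-W(0)\le Cd\log\Lambda$, by (9) and Lemma 5(c). So, while $H\le H(y)+1$, each step raises $H$ by at most $\Lambda^2h^2$. The claim follows from $K\Lambda^2h^2\le1$.

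By this claim and (18), the terms of (16) with $\mathrm T^kx\in\mathrm T^K\mathsf B$ add up to at most
$$
4e(K+1)\gamma hd\,\mu(x)\le C\Lambda^2\mu(x).
$$
The other terms have total mass $\mu(\mathsf B^c)$, which is $O(\Lambda^{-4})$ by (10). Thus $\tilde\pi$ is bounded by $C\Lambda^2\mu\mathbf 1_{\mathsf B}$ plus a measure of mass $O(\Lambda^{-2})$. Proposition 8 and (17) give, for $0\le f\le M$,
$$
\operatorname{Var}_{\tilde\pi}f\le\tau\Lambda^C\mathcal E_P(f)+M^2/\Lambda. \tag{19}
$$

*Convergence.* Inequality (19) is a weak Poincaré inequality, and we conclude in the usual way (Andrieu et al., 2022). The operator $P$ is positive semidefinite, because
$$
\langle f,Pf\rangle_{\tilde\pi}=\frac1{2Z}\iint\rho(x)\mathsf a(x,x')\frac{(\widehat Z_xf(x)+\widehat Z_{x'}f(x'))^2}{\widehat Z_x+\widehat Z_{x'}}\ge0.
$$
Let $f_n$ be the density of $Y_n$ with respect to $\tilde\pi$, and let $V_n=\operatorname{Var}_{\tilde\pi}f_n$. Then $f_{n+1}=Pf_n$ and $0\le f_n\le M$. Positivity and (19) give
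$$
V_n-V_{n+1}\ge\mathcal E_P(f_n)\ge\frac{V_n-M^2/\Lambda}{\tau\Lambda^C}.
$$
Hence $V_n\le M^2(e^{-n/(\tau\Lambda^C)}+\Lambda^{-1})$. The total variation distance from $\operatorname{Law}(Y_n)$ to $\tilde\pi$ is at most $\sqrt{V_n}$, and the output step cannot increase it. ∎

### A.6 Proof of Theorem 2

*Mixing inside a cell.* On the interval of a minimum $m$, (4) gives $\operatorname{sign}(q-m)v_j'\ge1$ outside a set of length $C$. So $v_j$ is within $C$ of a function $\tilde v$ that satisfies this inequality almost everywhere on the interval. Integration by parts gives
$$
\int(g-g(m))^2e^{-\tilde v}\le4\int(g')^2e^{-\tilde v}.
$$
By tensorization, the measure $e^{-\sum_jH_j}$ on $\mathcal C_m$ has Poincaré constant at most $C$. Apply this to $(g-a)e^{-W/2}$, with $a$ chosen to make its mean zero. The term containing $|\nabla W|^2\le\Lambda^{-1}$ can be absorbed in the left-hand side. Thus $\pi$ restricted to $\mathcal C_m$ also has Poincaré constant at most $C$.

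Let $f\in L^2(\pi)$, $y\sim\pi$ and $z=y+\xi/\Lambda$, with $\xi$ standard Gaussian. Set $g(z)=\mathbb E[f(y)\mid z]$ and $F(y)=\mathbb E[g(z)\mid y]$. The Dirichlet form of $P_{\rm loc}$ is $\mathcal E_{\rm loc}(f)=\mathbb E(g(z)-f(y))^2$. We have
$$
F(y)-f(y)=\mathbb E[g(z)-f(y)\mid y],\qquad\nabla F(y)=\Lambda\,\mathbb E[\xi\,(g(z)-f(y))\mid y].
$$
Hence $\pi((F-f)^2)\le\mathcal E_{\rm loc}(f)$ and $\pi(|\nabla F|^2)\le\Lambda^2\mathcal E_{\rm loc}(f)$. Let $\bar f$ equal, on each cell, the $\pi$-mean of $f$ over that cell. The Poincaré inequality on cells gives
$$
\pi\big((f-\bar f)^2\big)\le C\Lambda^2\mathcal E_{\rm loc}(f). \tag{20}
$$

*Mixing between cells.* By Lemma 7, $\mathrm T^K\mathsf B$ contains at least half of the mass of every cell. For any constant $a$,
$$
\pi\big((\bar f-a)^2\big)\le2\int_{\mathrm T^K\mathsf B}(\bar f-a)^2\,\mathrm d\pi\le4\int_{\mathrm T^K\mathsf B}(f-a)^2\,\mathrm d\pi+4\pi\big((f-\bar f)^2\big).
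$$
The Dirichlet form of $P_{\rm orb}$ satisfies $\mathcal E_{\rm orb}(f)\ge\frac12\mathcal E(f\circ\mathrm T^K)$. Proposition 8 and (20) therefore give
$$
\operatorname{Var}_\pi f\le\tau\Lambda^C\big(\mathcal E_{\rm orb}(f)+\mathcal E_{\rm loc}(f)\big).
$$
Since $P_{\rm loc}$ is positive semidefinite, the spectrum of the average kernel lies in $[-1/2,1]$. This proves the bound on the absolute gap.

*Initialization.* By Lemma 5(a) and the Gaussian tail bound, $\mathbb P(X\notin\mathsf A)\le1/\Lambda$. The oscillation of $W$ over vectors of minima is at most $Cd\log\Lambda$. Summing (11) over $m$, and using (9) and Lemma 5(c), gives $\mu\ge R^{-2d}e^{-Cd\log\Lambda}$ on $\mathsf A$. Conditionally on $X\in\mathsf A$, the density of $\mathrm T^KX$ with respect to $\pi$ is thus at most $e^{\Lambda^2}$. The spectral gap yields the stated bound. ∎

### A.7 Proof of Theorem 3

The coordinates are independent under $\pi_\beta$. For $j\ge2$, the variable $z=q_j/r$ has density proportional to $\exp(-\beta r^2u(z)+\beta z)$. As $d\to\infty$, uniformly in $\beta\in(0,1]$,
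$$
\pi_\beta(q_j>0)=\frac{e^\beta}{e^\beta+e^{-\beta}}+o(1).
$$
For $\beta\ge1/r$ this follows from Laplace's method. For $\beta<1/r$, the variable $z$ has Gaussian tails on the scale $1+1/(r\sqrt\beta)$, so the tilt $\beta z$ is negligible.

The limit exceeds $0.88$ at $\beta=1$ and is below $0.55$ for $\beta\le1/10$. Let $\mathsf S$ be the set where at least $80\%$ of $q_2,\dots,q_d$ are positive. By Hoeffding's inequality, for some $c_1>0$,
$$
\pi_1(\mathsf S^c)\le e^{-c_1d},\qquad\pi_\beta(\mathsf S)\le e^{-c_1d}\quad\text{for }\beta\le1/10. \tag{21}
$$

For the diffusion (3), define
$$
N_j(s)=\int_0^se^{-(s-t)}\sqrt{2/\beta(t)}\,\mathrm dB_{j,t},\qquad\varsigma^2=\max_{s\le S}\operatorname{Var}N_j(s).
$$
The number $\varsigma$ does not depend on $j$. On $[k,k+1]\cap[0,S]$, the process $e^{s-k}N_j(s)$ is a Gaussian martingale with variance at most $e^2\varsigma^2$. Doob's inequality gives
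$$
\mathbb P\big(\sup\nolimits_{s\le S}|N_j|\ge a\big)\le2(S+1)\exp\big(-a^2/(2e^2\varsigma^2)\big). \tag{22}
$$

The difference $y=q_j-N_j$ solves $\dot y=-v_j'(y+N_j)+N_j-\partial_jW$. This has two consequences, both of which remain true when $W$ is removed.

- Since $\dot y=-y+O(R_j)$, we have $|q_j-N_j|\le|q_j(0)|+CR_j$.
- If $|q_j(0)|>R_j/2$ and $\sup|N_j|\le c_2R_j$ for a small constant $c_2$, then $q_j$ keeps its sign. Indeed, $\dot y$ points away from 0 at $y=\pm R_j/2$.

*(a)* Let $C_1$ be a large constant. Suppose first that $\varsigma\le C_1r$. Under $\pi_1$, we have $|q_1|>R/2$ except with probability $e^{-cR^2}$. The second consequence and (22) show that the proposal changes the sign of $q_1$ with probability at most $e^{-d}$.

Suppose now that $\varsigma>C_1r$. Fix $j\ge2$ and first remove $W$ from the drift. With probability $1-o(1)$, we have $|q_j(0)|\le2r$. By the first consequence, at a time when $N_j$ has variance $\varsigma^2$, the coordinate $q_j$ is negative with probability at least $0.48$. Since $u$ is even, reflection at the first zero gives
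$$
\mathbb P(q_j(S)>0)\le\tfrac12+\tfrac12\mathbb P(q_j>0\text{ on }[0,S])\le0.76 .
$$

By Girsanov's theorem, restoring $W$ changes the law of this coordinate by at most $S/(4r^2)$ in relative entropy. Pinsker's inequality bounds the same probability under (3) by $0.77$. The coordinates are independent, so the proposal lies in $\mathsf S$ with probability at most $e^{-cd}$. By stationarity and (21), a proposal outside $\mathsf S$ is made and accepted with probability at most $e^{-c_1d}$. In this case the chain moves at all with only exponentially small probability.

*(b)* At levels $\beta>1/10$ we have $\varsigma^2\le10$. By the second consequence and (22), an update in stationarity changes the orthant with probability at most $e^{-d}$. Take $c$ small and apply a union bound over steps and levels. With probability at least $1-e^{-cd}$, three things hold throughout the run:

- no update at a level $\beta>1/10$ changes the orthant;
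- no replica at a level $\beta\le1/10$ lies in $\mathsf S$;
- the replica at $\beta=1$ lies in $\mathsf S$.

Swaps only permute the replicas. On this event, no new orthant of $\mathsf S$ is ever occupied, which proves (b). ∎
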